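\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\KK}{\mathcal K}
\newcommand{\TT}{\mathcal T}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Temporal-difference learning beyond the lazy time scale:\\ neural networks can fail to converge on every irreversible chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy training is regarded as a way to make Temporal-Difference (TD) learning with neural networks converge in every environment, at the price of freezing the features. We show that for under-parametrized networks both parts of this picture fail at long times. We use the customary initialization, in which every unit is paired with a copy of opposite sign, and multiply the output by a factor $\alpha$. The model first reaches the linear TD solution for its tangent kernel. On the time scale $\alpha^2$ the kernel then moves along an explicit flow that does not depend on $\alpha$. We use this flow to prove a converse to Ollivier's theorem that TD is a gradient method for reversible chains. Fix \emph{any} irreversible chain on a continuous state space of dimension at least three, any discount factor, and a one-hidden-layer analytic network with at least three pairs of units. Then there is a reward for which, with probability arbitrarily close to one over the random initialization, the expected TD($\lambda$) dynamics fails to converge for every $\alpha\ge1$ simultaneously.
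\end{abstract}

\section{Introduction}

Temporal-Difference (TD) learning \cite{sutton} is the basic method for estimating value functions, and in practice it is combined with neural networks. On-policy TD is well understood in two classical cases. If the approximator is linear, it converges on every ergodic Markov chain \cite{tvr}. If the chain is reversible, it is a gradient method for every approximator \cite{ollivier}. Neither case covers a neural network in a typical environment.

Lazy training \cite{cob,jacot} offers a third case. A model whose output is multiplied by a large factor $\alpha$ behaves like its linearization, and may therefore inherit the stability of linear TD. Agazzi and Lu \cite{al} proved that it does when the model is over-parametrized. They also treated the under-parametrized regime, which is the relevant one for large state spaces, under two hypotheses: the model vanishes at initialization, and its derivative has constant rank nearby. The first is arranged by doubling the network, and the second holds at generic parameters.

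The two hypotheses are, however, incompatible for the networks considered below: the rank is never locally constant where the network vanishes (Remark~\ref{r:rank}). Whether lazy training makes TD converge for these networks is thus left open. The goal of this paper is to answer that question. We find that the scaling only delays the motion of the features, and that it does not extend the guarantee for reversible chains to a single irreversible one.

\paragraph{Related Works.}
The closest work is \cite{al}, whose setting and scaling we adopt. The doubling trick and the constant rank hypothesis both appear in the supervised analysis of \cite{cob}. We do not contradict the theorems of these papers. We show that their conclusions fail for doubled networks, to which they do not apply.

Tsitsiklis and Van Roy \cite{tvr} designed a spiral-shaped approximator on which TD diverges. Brandfonbrener and Bruna \cite{bb} designed such an approximator for every finite chain whose TD matrix has a non-real eigenvalue, and proved convergence when the chain is sufficiently reversible relative to the conditioning of the model. In our main theorem the chain, the discount factor, the network and the law of the initialization are all given, and only the reward is chosen. Other guarantees for neural TD bound the error up to a term that depends on the width or the scaling \cite{cai,cayci,zhang}, or add noise and regularization \cite{settai}. Tang and Munos \cite{tang} show that TD improves unconstrained features on reversible chains. A late exit from the kernel regime, driven there by weight decay, is proved in \cite{lyu}.

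Several of our tools are borrowed. The elimination of fast variables goes back to Tikhonov \cite{tikhonov}. For least squares it gives variable projection \cite{golub}, and it has been used for networks with a fast output layer \cite{marion}. The degeneracy caused by coinciding units is studied in \cite{fukumizu}, and the divergence of weights that approximate a derivative of the activation in \cite{petersen}. Pinning a flow by small ripples is familiar from wiggly energies \cite{wiggly}, and our test for reversibility ends with Kolmogorov's cycle criterion.

\paragraph{Contributions.}
\begin{enumerate}
\item For any smooth doubled model we identify the limit of TD as $\alpha\to\infty$ on the time scale $\alpha^2$ (Theorem~\ref{t:flow}). If the model is curved, then for a generic reward the parameters and the predictions leave the lazy solution by an amount independent of $\alpha$. On reversible chains the model then outperforms every function in its initial tangent space.
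\item For one-hidden-layer networks we prove that every irreversible chain carries a reward for which TD fails to converge, with high probability and at all scalings (Theorem~\ref{t:main}). Together with \cite{ollivier}, this shows that reversibility is exactly the condition under which training slows down for every reward.
\item To obtain a statement about random initialization, we introduce a global construction. We first drive most initial conditions to finitely many stable equilibria, and then replace all of these at once by trapping regions without equilibria.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{s:setting} fixes the setting. Section~\ref{s:flow} derives the motion of the kernel, and Section~\ref{s:irr} treats irreversible chains. Section~\ref{s:example} gives a solvable example and Section~\ref{s:concl} concludes. The technical proofs are in the appendices.

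\section{Markov reward processes, TD learning and doubled models}\label{s:setting}

Let $(\mathcal S,P,r,\gamma)$ be a Markov reward process with expected reward $r(s)$ and discount factor $\gamma\in(0,1)$.

\begin{assumption}\label{a:P}
The state space $\mathcal S\subset\R^d$ is compact and $P$ has a stationary distribution $\mu$.
\end{assumption}

We work in $\FF=L^2(\mu)$, with inner product $\ip{\cdot,\cdot}$ and norm $\|\cdot\|$. Then $\|P\|\le1$, and the chain is \emph{reversible} if $P=P^*$. For $\lambda\in[0,1)$ the TD($\lambda$) operator satisfies $T^\lambda V-V=r^\lambda-AV$, where
\[
r^\lambda=(I-\gamma\lambda P)^{-1}r,\qquad A=I-\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}.
\]
The value function is $V^*=A^{-1}r^\lambda$. We use three properties of $A$:
\begin{equation}\label{e:A}
\ip{f,Af}\ge(1-\gamma)\|f\|^2,\qquad A1=A^*1=\tfrac{1-\gamma}{1-\gamma\lambda},\qquad A=A^*\iff P=P^*.
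\end{equation}
The first follows from $\|I-A\|\le\gamma$ and the second from $P1=P^*1=1$. For the third, note that $Z=P(I-\gamma\lambda P)^{-1}$ gives $P=Z(I+\gamma\lambda Z)^{-1}$.

As in \cite{al}, we study the averaged TD($\lambda$) dynamics of the scaled model $\alpha V_w$,
\begin{equation}\label{e:td}
\dot w=\alpha^{-1}\ip{r^\lambda-\alpha AV_w,\,DV_w}.
\end{equation}
This equation depends on $r$ and $\alpha$ only through $r/\alpha$. If the chain is reversible, the error $\mathcal E(V)=\frac12\ip{V-V^*,A(V-V^*)}$ satisfies $\frac{d}{dt}\mathcal E(\alpha V_w)=-\alpha^2|\dot w|^2$. This is the observation of \cite{ollivier}, and it gives
\begin{equation}\label{e:rev}
\int_0^\infty|\dot w|^2\,dt<\infty
\end{equation}
for every reward, scaling and initial condition.

\subsection{Doubled models and neural networks}

Given a smooth model $h:\R^p\to\FF$, the \emph{doubled model} is
\begin{equation}\label{e:double}
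V_w=h(w^+)-h(w^-),\qquad w^+(0)=w^-(0)=m_0 .
\end{equation}
Both copies are trained, and $V_{w(0)}=0$. Our main example is the network
\begin{equation}\label{e:net}
h=\sum_{i=1}^Na_i\,\phi(\theta_i),\qquad \phi(\theta)(s)=\sigma(\theta\cdot s),\qquad a_i\in\R,\ \theta_i\in\R^d,
\end{equation}
with both layers trained. A prefactor such as $1/N$ can be absorbed into the reward and the unit of time.

\begin{assumption}\label{a:net}
The support of $\mu$ has nonempty interior in $\R^d$. The activation $\sigma$ is real-analytic on $\R$, and $\sigma^{(k)}(0)\ne0$ for all $k\ge0$.
\end{assumption}

Every non-polynomial analytic activation, such as tanh, softplus or GELU, satisfies this condition after a shift by a fixed bias outside a countable set. The reward enters the training of \eqref{e:net} only through the function
\[
\rho_r(\theta)=\ip{\phi(\theta),r^\lambda},
\]
which we call its \emph{landscape}.

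\begin{lemma}\label{l:dense}
Let Assumptions~\ref{a:P} and \ref{a:net} hold.
\begin{enumerate}
\item[(a)] The partial derivatives of $\phi$, of all orders and at distinct points, are linearly independent in $\FF$.
\item[(b)] The span of $\{\phi(\theta):\theta\in\R^d\}$ is dense in $\FF$.
\item[(c)] The landscapes of polynomial rewards are dense in $C^\infty(\R^d)$, for uniform convergence of all derivatives on compact sets.
\end{enumerate}
\end{lemma}

\begin{remark}\label{r:rank}
If a network $\sum_ia_i\phi(\theta_i)$ of any width vanishes, then by (a) some $a_i$ is zero or two $\theta_i$ coincide. In both cases its derivative in the parameters is not injective. Again by (a), this derivative is injective on a dense set. So the rank is not locally constant at any zero of the network.
\end{remark}

\section{The motion of the kernel}\label{s:flow}

Suppose that $Dh(m)$ is injective. By \eqref{e:A}, linear TD with the features $Dh(m)$ has a unique fixed point
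\[
\hat V_m=Dh(m)\hat u(m),\qquad \hat u(m)=\big(Dh(m)^*A\,Dh(m)\big)^{-1}Dh(m)^*r^\lambda .
\]
Its residual $\delta_m=r^\lambda-A\hat V_m$ is orthogonal to the range of $Dh(m)$. We define the \emph{kernel flow} by
\begin{equation}\label{e:flow}
\frac{dm}{d\tau}=X(m):=\ip{D^2h(m)[\hat u(m),\,\cdot\,],\ \delta_m}.
\end{equation}
In the over-parametrized regime $\delta_m=0$, and nothing moves. In general, the orthogonality of $\delta_m$ gives
\begin{equation}\label{e:work}
\Big\langle\frac{d}{d\tau}\hat V_m,\ \delta_m\Big\rangle=|X(m)|^2 ,
\end{equation}
so the prediction moves whenever the parameters do.

\begin{theorem}[Lazy training at long times]\label{t:flow}
Let Assumption~\ref{a:P} hold. Let $m(\tau)$, $0\le\tau\le T$, be a solution of \eqref{e:flow} starting at $m_0$, along which $Dh$ is injective. There are $c,C>0$ such that, for all large $\alpha$ and all $t=2\alpha^2\tau$ with $\tau\le T$, the doubled model satisfies
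\[
|w^\pm(t)-m(\tau)|\le C\alpha^{-1},\qquad \|\alpha V_{w(t)}-\hat V_{m(\tau)}\|\le C(e^{-ct}+\alpha^{-2}).
\]
\end{theorem}

The difference of the two copies is a fast variable, which performs linear TD. Their midpoint is a slow variable, which the linearization at $w(0)$ does not see. The proof is in Appendix~\ref{app:A}.

\begin{corollary}\label{c:move}
Suppose that $Dh(m_0)$ is injective and that $D^2h(m_0)$ takes a value outside its range. Then for an open dense set of rewards in $\FF$ there are $\tau_1,c>0$ such that, for all large $\alpha$ and $t_1=2\alpha^2\tau_1$,
\[
|w(t_1)-w(0)|\ge c,\qquad \|\alpha V_{w(t_1)}-\hat V_{m_0}\|\ge c .
\]
If the chain is reversible, then also $\mathcal E(\alpha V_{w(t)})\le\min_u\mathcal E(Dh(m_0)u)-c$ for all $t\ge t_1$.
\end{corollary}

\begin{proof}
The map $r\mapsto X(m_0)$ is continuous and quadratic. Choose $u,v$ such that the component $\delta$ of $D^2h(m_0)[u,v]$ orthogonal to the range of $Dh(m_0)$ is nonzero. For $r^\lambda=\delta+A\,Dh(m_0)u$ we get $X(m_0)\cdot v=\|\delta\|^2$. Hence $X(m_0)\ne0$ for an open dense set of rewards, and the first claim follows from \eqref{e:work} and Theorem~\ref{t:flow}.

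In the reversible case $\hat V_{m_0}$ minimizes $\mathcal E$ on the range of $Dh(m_0)$, and \eqref{e:work} reads $\frac d{d\tau}\mathcal E(\hat V_m)=-|X|^2$. This gives the second claim at time $t_1$, and $\mathcal E$ does not increase afterwards.
\end{proof}

By Lemma~\ref{l:dense}(a), the corollary applies to \eqref{e:net} whenever the $a_i$ are nonzero and the $\theta_i$ are distinct.

\section{Irreversible chains}\label{s:irr}

We now consider the doubled network \eqref{e:double}--\eqref{e:net} with a random $m_0$.

\begin{assumption}\label{a:init}
We have $d\ge3$ and $N\ge3$. The initial value of $\Theta=(\theta_1,\dots,\theta_N)$ has a density on $\R^{Nd}$, and the initial $a_i$ are almost surely nonzero.
\end{assumption}

\begin{theorem}[Non-convergence on every irreversible chain]\label{t:main}
Let Assumptions~\ref{a:P}--\ref{a:init} hold, let $\gamma\in(0,1)$ and $\lambda\in[0,1)$, and suppose that the chain is not reversible. For every $\varepsilon>0$ there are a polynomial reward $r$, constants $c,C>0$ and an event of probability at least $1-\varepsilon$ with the following property. On this event, for every $\alpha\ge1$, the solution of \eqref{e:td} exists for all times and:
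\begin{enumerate}
\item[(a)] for every $t\ge C\alpha^2$ there is $t'\in[t,t+C\alpha^2]$ with $\|\alpha V_{w(t')}-\alpha V_{w(t)}\|\ge c$;
\item[(b)] $|\dot w(t)|\ge c\,\alpha^{-2}$ for every $t\ge C\alpha^2$;
\item[(c)] every output weight tends to infinity in absolute value.
\end{enumerate}
The same holds for all rewards in a neighborhood of $r$ in $\FF$.
\end{theorem}

By (a), the value estimate does not converge, and the size of its oscillation does not shrink as $\alpha\to\infty$. By (b), property \eqref{e:rev} holds almost surely for all rewards \emph{if and only if} the chain is reversible. Choosing $\alpha$ after seeing the reward and the initialization does not help.

\begin{remark}
The centered model $h(w)-h(m_0)$ has the same initial tangent kernel as \eqref{e:double}, up to a factor $2$. It satisfies the hypotheses of \cite[Section~4.1]{al}, so TD converges for it when $\alpha$ is large. The tangent kernel therefore does not determine whether lazy TD converges.
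\end{remark}

\subsection{The kernel flow of a network}

Let $\UU\subset\R^{Nd}$ be the connected open set of configurations $\Theta$ with distinct $\theta_i$. For $\xi=(u_i,b_i)_{i\le N}$, with $u_i\in\R$ and $b_i\in\R^d$, set
\[
\Phi\xi=\sum_i\big(u_i\phi(\theta_i)+b_i\cdot\nabla\phi(\theta_i)\big),\qquad B(\Theta)=\Phi^*A\Phi .
\]
By \eqref{e:A} and Lemma~\ref{l:dense}(a), the symmetric part of $B$ is positive definite. For any $\rho\in C^\infty(\R^d)$ define
\[
\xi=B^{-1}\big(\rho(\theta_i),\nabla\rho(\theta_i)\big)_{i\le N},\qquad g(\theta)=\rho(\theta)-\ip{\phi(\theta),A\Phi\xi},
\]
so that $g$ and $\nabla g$ vanish at every $\theta_i$. Introduce the symmetric matrices $H_i=\nabla^2g(\theta_i)$ and $Q_i=\nabla^3g(\theta_i)[b_i]$, and put
\begin{equation}\label{e:X}
X_i^\rho(\Theta)=H_ib_i,\qquad \Delta_i^\rho(\Theta)=u_i\,b_i^\top H_ib_i+\tfrac13\,b_i^\top Q_ib_i .
\end{equation}
For $\rho=\rho_r$ we have $\hat V=\Phi\xi$, and \eqref{e:flow} becomes $d\Theta/d\tau=X^\rho(\Theta)$ with constant $a_i$. The output weights move on the still longer time scale $\alpha^4$, in a direction given by the sign of $\Delta_i^\rho$.

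We view $Nd\times Nd$ matrices as arrays of $d\times d$ blocks, and write $H=\diag(H_i)$ and $Q=\diag(Q_i)$. To differentiate \eqref{e:X} in a direction $e=(e_i)$, let $\chi=(\partial_e\Phi)\xi$. The conditions $g(\theta_i)=0$ and $\nabla g(\theta_i)=0$ give
\[
B\,\partial_e\xi=(0,H_ie_i)_{i\le N}-\Phi^*A\chi,\qquad
\partial_eX_i^\rho=Q_ie_i+H_i\,\partial_eb_i-\ip{\nabla^2\phi(\theta_i)b_i,\ A(\chi+\Phi\,\partial_e\xi)} .
\]
Hence
\begin{equation}\label{e:jac}
DX^\rho=Q+J^0(\Theta,\xi,H),
\end{equation}
where $J^0$ is analytic. As a function of $H$ it is a quadratic polynomial with leading part $HMH$, where $M(\Theta)$ is the submatrix of $B^{-1}$ belonging to the variables $b_i$.

Call a matrix $J$ \emph{twisted} if, for some symmetric block-diagonal $Q$, the matrix $J+Q$ is invertible, the block $(1,1)$ of its inverse is not symmetric, and all blocks $(1,j)$ of its inverse are nonzero. These conditions say that one homogeneous polynomial in $J+Q$ does not vanish. So they hold for all $Q$ outside a proper algebraic set if they hold for one, and the matrices that are not twisted form an algebraic cone. Irreversibility is used only in the next lemma.

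\begin{lemma}\label{l:twist}
Under the assumptions of Theorem~\ref{t:main}, there are $\Theta\in\UU$, a vector $\xi$ with all coordinates $b_{ik}$ nonzero, and symmetric $H_i$ with $H_ib_i=0$, such that $J^0(\Theta,\xi,H)$ is twisted.
\end{lemma}

\subsection{Traps without equilibria}

A \emph{trap} for a vector field $X$ on $\UU$ is a compact set $\TT\subset\UU$ with smooth boundary, on which $X$ points strictly inwards. It need not be connected. Its \emph{basin} is the open set of points whose orbits enter it.

Traps are robust in the following sense. If $\KK$ is a compact subset of the basin, there are $\tau_0,\iota>0$ and a compact $\KK'\subset\UU$ such that
\begin{equation}\label{e:robust}
\begin{minipage}{0.85\textwidth}
every $C^1$ curve that starts within $\iota$ of $\KK$, and satisfies $|d\Theta/d\tau-X(\Theta)|\le\iota$ while in $\KK'$, stays in the interior of $\KK'$ and lies in $\TT$ for $\tau\ge\tau_0$.
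\end{minipage}
\end{equation}
Indeed, by compactness the flow maps $\KK$ into the interior of $\TT$ at some time $\tau_0$. Gr\"onwall's inequality controls the curve until then, and the boundary condition keeps it in $\TT$ afterwards.

\begin{proposition}\label{p:trap}
Under the assumptions of Theorem~\ref{t:main}, for every $\varepsilon>0$ there are $\rho\in C^\infty(\R^d)$ and a trap $\TT$ for $X^\rho$, whose basin has probability greater than $1-\varepsilon$, such that
\begin{equation}\label{e:good}
X^\rho\ne0\quad\text{and}\quad\Delta^\rho_1,\dots,\Delta^\rho_N<0\quad\text{on }\TT .
\end{equation}
\end{proposition}

The difficulty is that the irreversibility may be arbitrarily weak. To expose it, the landscape must cancel the dominant, gradient part of the force on a unit. That force depends on all the other units, which are random, while $\rho$ is a function of one unit only.

We therefore add fine ripples to $\rho$, so that most configurations flow to one of finitely many sinks. After a perturbation, the resting position of one unit identifies the whole sink. Near that position we know the force, and we can cancel its gradient part along a small ring. The details are in Appendix~\ref{app:B}.

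Theorem~\ref{t:flow} covers only bounded intervals of $\tau$. The sign condition in \eqref{e:good} lets us pass to infinite times.

\begin{lemma}\label{l:alltime}
Let $\TT$ be a trap for $X^{\rho_r}$ satisfying \eqref{e:good}, let $\KK$ be a compact subset of its basin, and let $0<\underline a<\overline a$. There are $\alpha_0,c,C>0$, locally uniform in $r\in\FF$, such that the solution of \eqref{e:td} is global and satisfies (a)--(c) of Theorem~\ref{t:main} whenever $\alpha\ge\alpha_0$, $\Theta(0)\in\KK$ and $\underline a\le|a_i(0)|\le\overline a$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\rho$ and $\TT$ from Proposition~\ref{p:trap}. Choose $\KK,\underline a,\overline a$ so that the initial conditions of Lemma~\ref{l:alltime} have probability at least $1-\varepsilon$. On compact sets, $X^\rho$ and $\Delta_i^\rho$ depend continuously on $\rho$ in the $C^3$ norm. By Lemma~\ref{l:dense}(c) and \eqref{e:robust}, we may therefore replace $\rho$ by the landscape of a polynomial reward $\tilde r$, keeping the trap, the set $\KK$ and \eqref{e:good}.

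Lemma~\ref{l:alltime} gives the conclusion for $\alpha\ge\alpha_0$ and all rewards near $\tilde r$. Since \eqref{e:td} depends only on $r/\alpha$, the reward $r=\tilde r/\alpha_0$ works for all $\alpha\ge1$.
\end{proof}

\section{A solvable example}\label{s:example}

The oscillation constructed in Theorem~\ref{t:main} is small. The following two-parameter example shows that the kernel flow can also produce oscillations as large as the prediction itself.

Take the three-state chain of \cite{tvr}, which stays at $s\in\{0,1,2\}$ or moves to $s+1$ modulo $3$ with equal probabilities. Let $r\equiv1$, $\lambda=0$ and $h(m)(s)=m+\sin(m-2\pi s/3)$. With $w^\pm=m\pm z$ the doubled model is
\[
V_w(s)=2z+2\sin z\,\cos(m-2\pi s/3).
\]
Averaging over the three states in \eqref{e:td} gives, exactly,
\[
\dot z=\alpha^{-1}-2(1-\gamma)z-(1-\gamma/4)\sin z\cos z,\qquad \dot m=-\tfrac{\sqrt3}4\,\gamma\sin^2z .
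\]
From $z(0)=0$ the first equation converges to its smallest positive zero $z_\alpha$, and $\alpha z_\alpha\to4/(12-9\gamma)$ as $\alpha\to\infty$. The midpoint $m$ then drifts forever at a speed of order $\alpha^{-2}$. For large $\alpha$ and every $m_0$, the prediction is eventually close to the traveling wave
\[
\frac{8}{12-9\gamma}\Big(1+\cos\big(m(t)-2\pi s/3\big)\Big).
\]
A simulation stopped at a time $1\ll t\ll\alpha^2$ would suggest convergence.

\section{Conclusions and future work}\label{s:concl}

In the under-parametrized regime, a large output scaling separates two time scales, but the features of a doubled model still move. On reversible chains this motion improves on the kernel solution. On every irreversible chain, within our assumptions, some reward prevents it from ever stopping. For a convergence guarantee one should subtract a frozen copy of the network instead of training both copies.

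Theorem~\ref{t:main} has limits. It concerns the averaged dynamics of one-hidden-layer networks with a fixed bias. The reward depends on the width and has a rapidly oscillating landscape. The constant $c$ is independent of $\alpha$, but we give no explicit lower bound for it. We leave open whether large oscillations occur on every irreversible chain, and whether the result extends to deep networks, trained biases and dimensions $d\le2$.

\appendix

\section{Supplementary proofs for the doubled model}\label{app:A}

\subsection{Proof of Lemma~\ref{l:dense}}

Let $T$ be a compactly supported distribution in $\theta$. The function $F(s)=T\big(\theta\mapsto\sigma(\theta\cdot s)\big)$ is analytic on $\R^d$. If it vanishes $\mu$-almost everywhere, then it vanishes on the support of $\mu$, and hence everywhere. Its derivatives at $0$ are $\sigma^{(|k|)}(0)\,T(\theta^k)$, for multi-indices $k$. So all moments of $T$ vanish, and $T=0$.

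For $T$ with finite support this is (a). If $T$ annihilates the landscapes of all polynomial rewards, then $F$ is orthogonal to the corresponding $r^\lambda$, which are dense in $\FF$. Hence $T=0$, and (c) follows from the Hahn--Banach theorem. Finally, the derivatives of $\phi$ at $0$ are nonzero multiples of all monomials, which gives (b). \qed

\subsection{Proof of Theorem~\ref{t:flow}}

Write $w^\pm=n\pm u/(2\alpha)$ and $\delta=r^\lambda-\alpha AV_w$. Fix a compact neighborhood of $m([0,T])$ on which $Dh$ is injective, and put $z=u-\hat u(n)$. As long as $n$ stays in this neighborhood and $|z|\le|z(0)|+1$, Taylor's formula gives $\alpha V_w=Dh(n)u+O(\alpha^{-2})$ and
\begin{align*}
\dot u&=\big(Dh(w^+)+Dh(w^-)\big)^*\delta=-2Dh(n)^*A\,Dh(n)\,z+O(\alpha^{-2}),\\
\dot n&=\tfrac1{2\alpha}\big(Dh(w^+)-Dh(w^-)\big)^*\delta=\tfrac1{2\alpha^2}\big(X(n)+O(|z|+\alpha^{-2})\big).
\end{align*}
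By \eqref{e:A} we obtain $|z(t)|\le|z(0)|e^{-ct}+C\alpha^{-2}$. The error in $dn/d\tau=X(n)+O(|z|+\alpha^{-2})$ therefore has integral $O(\alpha^{-2})$ over $\tau\in[0,T]$. Gr\"onwall's inequality gives $|n-m(\tau)|\le C\alpha^{-2}$. For large $\alpha$ neither restriction is thus violated before $\tau=T$, and both estimates follow. \qed

\subsection{Proof of Lemma~\ref{l:alltime}}

\paragraph{Coordinates.}
Write $a_i^\pm=a_i\pm u_i/(2\alpha)$ and $\theta_i^\pm=\theta_i\pm v_i/(2\alpha)$, and set $b_i=a_iv_i$ and $\nu_i=1/(2\alpha a_i)$. In this proof $\xi=(u_i,b_i)$ is a dynamical variable, and $\hat\xi(\Theta)$ denotes the vector defined in Section~4.1. The prediction is
\[
\alpha V_w=\Psi(\xi,\Theta,\nu)=\sum_i\Big(u_i\frac{\phi(\theta_i+\nu_ib_i)+\phi(\theta_i-\nu_ib_i)}2+\frac{\phi(\theta_i+\nu_ib_i)-\phi(\theta_i-\nu_ib_i)}{2\nu_i}\Big).
\]
This function is smooth and even in each $\nu_i$. It equals $\Phi\xi$ at $\nu=0$, and its coefficient of $\nu_i^2$ is $\frac12u_i\nabla^2\phi(\theta_i)[b_i,b_i]+\frac16\nabla^3\phi(\theta_i)[b_i,b_i,b_i]$.

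For each argument $z$ of $\Psi$ let $Y_z=\ip{\partial_z\Psi,r^\lambda-A\Psi}$. By the chain rule, \eqref{e:td} becomes
\begin{equation}\label{e:exact}
\dot u_i=2Y_{u_i},\qquad \dot v_i=2a_iY_{b_i},\qquad \dot\Theta=\frac{Y_\Theta}{2\alpha^2},\qquad a_i\dot a_i=\frac{b_i\cdot Y_{b_i}-\nu_iY_{\nu_i}}{2\alpha^2}.
\end{equation}
Put $y=Y_\xi$ and $e=|\xi-\hat\xi|+|\nu|^2$. On compact sets,
\begin{equation}\label{e:exp}
y=B(\hat\xi-\xi)+O(|\nu|^2),\qquad Y_\Theta=X^{\rho_r}(\Theta)+O(e),\qquad \nu_iY_{\nu_i}=\nu_i^2\big(\Delta_i^{\rho_r}(\Theta)+O(e)\big),
\end{equation}
and $\partial_\xi y=-B+O(|\nu|^2)$.

Take $\KK'$ and $\tau_0$ from \eqref{e:robust}. We work on the maximal time interval on which $\Theta\in\KK'$, $|\xi|\le R$ and all $|a_i|\ge\underline a/2$, where $R$ is chosen below. On this interval $\nu=O(\alpha^{-1})$. No upper bound on $|a_i(t)|$ will be used.

\paragraph{The fast variables.}
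Let $G$ be the diagonal matrix equal to $2$ on the $u_i$ and to $2a_i^2$ on the $b_i$. It is bounded below. By \eqref{e:exact}, the quantities $\dot\xi-Gy$, $\dot G$, $\dot\Theta$ and $\dot\nu$ are all $O(\alpha^{-2})$. Hence $\dot y=-(B+O(\alpha^{-2}))Gy+O(\alpha^{-2})$, and for large $\alpha$
\[
\frac d{dt}\,y^\top Gy\le-c|Gy|^2+C\alpha^{-2}\big(|Gy|+|y|^2\big)\le-c'\,y^\top Gy+C'\alpha^{-4}.
\]
With \eqref{e:exp} this gives $|\xi-\hat\xi|\le C_1e^{-c't/2}+C\alpha^{-2}$. Since $\xi(0)=0$, the constant $C_1$ does not depend on $R$. We choose $R>C_1+\max_{\KK'}|\hat\xi|+1$, so that for large $\alpha$ the bound on $\xi$ is never attained.

\paragraph{The hidden weights.}
Up to time $t=\alpha$ the configuration $\Theta$ moves by $O(\alpha^{-1})$. Afterwards $e=O(\alpha^{-2})$, so in the variable $\tau=t/(2\alpha^2)$ it solves the kernel flow with error $O(\alpha^{-2})$. By \eqref{e:robust} it stays in the interior of $\KK'$, and it lies in $\TT$ for $t\ge t_0:=2\alpha^2(\tau_0+1)$.

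\paragraph{The output weights.}
Let $I_i=a_i^2-|v_i|^2/(4\alpha^2)=a_i^2+O(\alpha^{-2})$. By \eqref{e:exact},
\[
\dot I_i=-\alpha^{-2}\nu_iY_{\nu_i}.
\]
This is $O(\alpha^{-4})$, so $I_i$ changes by $O(\alpha^{-2})$ before $t_0$. After $t_0$, \eqref{e:good} and \eqref{e:exp} give
\[
c\,\alpha^{-4}a_i^{-2}\le\dot I_i\le C\alpha^{-4}a_i^{-2}.
\]
Thus $|a_i|$ never falls to $\underline a/2$ and cannot blow up in finite time. The solution is therefore global, and $|a_i|$ grows like $t^{1/4}/\alpha$. This proves (c).

Part (b) follows from \eqref{e:exp}, because $|X^{\rho_r}|$ is bounded below on $\TT$. By \eqref{e:work}, $\hat V$ is not constant on any orbit segment of the kernel flow in $\TT$. By compactness there is $c>0$ such that, from every point of $\TT$, it moves by at least $2c$ at some time $\tau\le1$. After $t_0$ the true prediction is within $O(\alpha^{-2})$ of $\hat V$ along such a segment, by Gr\"onwall's inequality. This proves (a).

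All the bounds and strict inequalities used persist under small changes of $r$ in $\FF$. \qed

\section{Supplementary proofs for irreversible chains}\label{app:B}

\subsection{Proof of Lemma~\ref{l:twist}}

Let $k(\theta,\theta')=\ip{\phi(\theta),A\phi(\theta')}$, let $K=(k(\theta_i,\theta_j))_{ij}$, and let $\kappa=K^{-1}$. Define
\[
L(\theta)=k(\theta,\Theta)\kappa,\qquad R(\theta')=\kappa\,k(\Theta,\theta'),\qquad \tilde k(\theta,\theta')=k(\theta,\theta')-k(\theta,\Theta)\kappa\,k(\Theta,\theta').
\]
The Schur complement $\Sigma$ of $K$ in $B$ has blocks $\Sigma_{ij}=\nabla_\theta\nabla_{\theta'}^\top\tilde k(\theta_i,\theta_j)$, and $M=\Sigma^{-1}$.

\paragraph{The off-diagonal blocks are generically invertible.}
Write $\phi_i=\phi(\theta_i)$. The block $\Sigma_{12}$ is invertible if and only if the form $\ip{\cdot,A\,\cdot}$ pairs the spaces
\[
\operatorname{span}(\phi_1,\dots,\phi_N,\nabla\phi_1)\quad\text{and}\quad\operatorname{span}(\phi_1,\dots,\phi_N,\nabla\phi_2)
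\]
nondegenerately. By Jacobi's complementary minor identity, $M_{12}$ is invertible if and only if the same holds after $\nabla\phi_3,\dots,\nabla\phi_N$ are added to both spaces.

Let $\theta_2=\theta_1+te$ with $e\ne0$, and let $t\to0$. By Taylor's formula and Lemma~\ref{l:dense}(a), both $\operatorname{span}(\phi_1,\phi_2,\nabla\phi_1)$ and $\operatorname{span}(\phi_1,\phi_2,\nabla\phi_2)$ converge to $\operatorname{span}(\phi_1,\nabla\phi_1,\partial_e^2\phi_1)$, which is linearly independent of the remaining vectors. In each case the two spaces therefore have a common limit, on which the form is nondegenerate by \eqref{e:A}. So $\Sigma_{12}$ and $M_{12}$ are invertible for small $t\neq0$. By analyticity, all $\Sigma_{ij}$ and $M_{ij}$ with $i\ne j$ are invertible on a dense open set $\UU'\subset\UU$, invariant under permutations of the units.

\paragraph{If the lemma fails, $M$ is symmetrizable.}
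Suppose that the lemma fails, and let $\Theta\in\UU'$. Let $\Pi_i$ be the orthogonal projection on $b_i^\perp$ and $\Pi=\diag(\Pi_i)$. We have $t^{-2}J^0(\Theta,\xi,t\Pi)\to J:=\Pi M\Pi$ as $t\to\infty$. So $J$ is not twisted, and by continuity this holds for all nonzero $b_i$.

For small invertible symmetric $Z=\diag(Z_i)$, expand
\[
(J+Z^{-1})^{-1}=Z-ZJZ+ZJZJZ-\cdots.
\]
The block $(1,j)$, $j\ne1$, contains the term $-Z_1J_{1j}Z_j$, and $J_{1j}$ has rank at least $d-2\ge1$. So this block does not vanish identically. As $J$ is not twisted, the block $(1,1)$ must be symmetric for all $Z$. Separating degrees in the $Z_i$, we find that
\[
J_{11},\qquad J_{1j}Z_jJ_{j1},\qquad J_{1j}Z_jJ_{jl}Z_lJ_{l1}+J_{1l}Z_lJ_{lj}Z_jJ_{j1}
\]
are symmetric for distinct $1,j,l$ and all symmetric $Z_j,Z_l$.

Take $Z_j=zz^\top$ and $Z_l=z'z'^\top$, with $b_j\perp z$ and $b_l\perp z'$. Since $d\ge3$, we can take $b_1$ orthogonal to any two vectors on which symmetry is tested. The three statements therefore hold with $M$ in place of $J$, for all $z,z'$.

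The first shows that $M_{11}$ is symmetric, and by permutation so is every $M_{ii}$. The second shows that $M_{1j}z$ and $M_{j1}^\top z$ are always parallel. Hence $M_{1j}=\omega_jM_{j1}^\top$ for a nonzero scalar $\omega_j$, analytic on $\UU'$. With $q=M_{j1}^\top z$ and $q'=M_{l1}^\top z'$, the third matrix is
\[
\omega_j(z^\top M_{jl}z')\,qq'^\top+\omega_l(z'^\top M_{lj}z)\,q'q^\top .
\]
The vectors $q,q'$ are generically independent, so $\omega_jM_{jl}=\omega_lM_{lj}^\top$. Setting $\omega_1=1$, we conclude that $\diag(\omega_iI)M$ is symmetric. The same then holds for $\diag(\omega_iI)M^{-1}$:
\begin{equation}\label{e:sym}
\omega_i\Sigma_{ij}=\omega_j\Sigma_{ji}^\top\qquad\text{on }\UU',\text{ for all }i,j .
\end{equation}

\paragraph{Then $K$ is symmetrizable.}
Put $x_{ij}=\nabla L_j(\theta_i)$ and $y_{ij}=\nabla R_j(\theta_i)$. Let $\partial$ be the derivative with respect to $\theta_l$ in a direction $e$. Using $\partial\kappa=-\kappa(\partial K)\kappa$, we get for fixed $\theta,\theta'$
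\begin{align*}
\partial\tilde k(\theta,\theta')&=-\big(e\cdot\nabla_{\theta'}\tilde k(\theta,\theta_l)\big)R_l(\theta')-L_l(\theta)\big(e\cdot\nabla_\theta\tilde k(\theta_l,\theta')\big),\\
\partial L_j(\theta)&=\kappa_{lj}\,e\cdot\nabla_{\theta'}\tilde k(\theta,\theta_l)-(e\cdot x_{lj})L_l(\theta),
\end{align*}
and the transposed formula for $R_j$. Hence, for $i\ne l$,
\begin{gather}
\partial\Sigma_{ii}=-(\Sigma_{il}e)\,y_{il}^\top-x_{il}\,(\Sigma_{li}^\top e)^\top,\label{e:d1}\\
\partial x_{ij}=\kappa_{lj}\Sigma_{il}e-(e\cdot x_{lj})x_{il},\qquad
\partial y_{ij}=\kappa_{jl}\Sigma_{li}^\top e-(e\cdot y_{lj})y_{il}.\label{e:d2}
\end{gather}
By \eqref{e:sym}, the matrix \eqref{e:d1} is symmetric, which means that $y_{il}-(\omega_i/\omega_l)x_{il}$ is parallel to $\Sigma_{il}e$ for every $e$. Since $\Sigma_{il}$ is invertible,
\[
y_{il}=(\omega_i/\omega_l)\,x_{il}\qquad(i\ne l).
\]
Now let $i,j,l$ be distinct, which is possible because $N\ge3$. Apply $\partial$ to $y_{ij}=(\omega_i/\omega_j)x_{ij}$. The quadratic terms in \eqref{e:d2} cancel, and there remains
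\[
\omega_i\Big(\frac{\kappa_{jl}}{\omega_l}-\frac{\kappa_{lj}}{\omega_j}\Big)\Sigma_{il}e=\partial\Big(\frac{\omega_i}{\omega_j}\Big)\,x_{ij}.
\]
As a linear function of $e$ the right side has rank at most one, so the bracket on the left vanishes. Thus $\kappa\diag(\omega_i)^{-1}$ is symmetric, and so is its inverse $\diag(\omega_i)K$.

\paragraph{Then the chain is reversible.}
It follows that
\[
k(\theta_1,\theta_2)\,k(\theta_2,\theta_3)\,k(\theta_3,\theta_1)=k(\theta_2,\theta_1)\,k(\theta_3,\theta_2)\,k(\theta_1,\theta_3)
\]
on $\UU'$, and by continuity everywhere. Take $\theta_3=0$. The function $\phi(0)$ is a nonzero constant, so \eqref{e:A} gives $k(\theta,0)=k(0,\theta)$, and this is nonzero for small $\theta$. Hence $k$ is symmetric near the origin, and everywhere by analyticity. By Lemma~\ref{l:dense}(b) we have $A=A^*$, and by \eqref{e:A} the chain is reversible. This contradiction proves the lemma. \qed

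\subsection{Proof of Proposition~\ref{p:trap}}

\paragraph{Step 1: a generic landscape.}
By Hermite interpolation there is a polynomial $\rho_0$ whose $\xi$ and $H$, at the configuration of Lemma~\ref{l:twist}, are those of that lemma. Let $\xi^0(\Theta)$ and $H^0(\Theta)$ be the analytic functions associated with $\rho_0$. Where all $b^0_{ik}\ne0$, let $\bar H_i$ be the unique matrix that agrees with $H_i^0$ off the diagonal and satisfies $\bar H_ib_i^0=0$.

Let $\mathcal G\subset\UU$ be the set where all $b^0_{ik}\ne0$ and $J^0(\Theta,\xi^0,\bar H)$ is twisted. It is nonempty. After clearing denominators, its complement is the zero set of an analytic function on the connected set $\UU$. So $\mathcal G$ is open and has probability one. Fix a compact $\KK_1\subset\mathcal G$ of probability greater than $1-\varepsilon/2$, and a compact neighborhood $\KK_2\subset\mathcal G$ of $\KK_1$.

\paragraph{Step 2: finitely many sinks.}
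Fix $\beta\in(0,\pi/3)$ with $2Nd\beta/\pi<\varepsilon/2$. Then fix $\Lambda$ with $\Lambda|b^0_{ik}|\sin\beta\ge|X^{\rho_0}_{ik}|+2$ on $\KK_2$, for all $i,k$. Let
\[
\rho_1(\theta)=\rho_0(\theta)+\Lambda\eta^2\sum_{k=1}^d\sin(\theta^k/\eta),
\]
where $\theta^k$ is the $k$-th coordinate of $\theta$. Below, $\eta$ is taken smaller than finitely many thresholds. These thresholds, and the constants in $O(\eta)$, depend only on the objects fixed so far. On $\KK_2$ we have $\xi=\xi^0+O(\eta)$ and
\[
H_i=H_i^0-\Lambda\diag_k\sin(\theta_i^k/\eta)+O(\eta),\qquad
\eta Q_i=-\Lambda\diag_k\big(b^0_{ik}\cos(\theta_i^k/\eta)\big)+O(\eta).
\]
In particular $X^{\rho_1}_{ik}=X^{\rho_0}_{ik}-\Lambda b^0_{ik}\sin(\theta_i^k/\eta)+O(\eta)$.

Consider the cubes of half-side $(\pi-\beta)\eta$ that meet $\KK_1$ and are centered at points of $(\pi\eta\mathbb Z)^{Nd}$ where all $b^0_{ik}\cos(\theta_i^k/\eta)$ are positive. They lie in $\KK_2$. They cover every point of $\KK_1$ whose coordinates are all at distance at least $\beta\eta$ from $\pi\eta\mathbb Z$. As $\Theta(0)$ has a density, each coordinate of $\Theta(0)/\eta$ is asymptotically uniform modulo $\pi$. So for small $\eta$ the union of the cubes has probability greater than $1-\varepsilon$.

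In such a cube, any coordinate at distance at least $\beta\eta$ from that of the center moves towards it with speed at least $1$. Every orbit therefore enters the concentric cube of half-side $\beta\eta$ and stays there. In this small cube, \eqref{e:jac} gives
\begin{equation}\label{e:D}
\eta\,DX^{\rho_1}=-D+O(\eta),\qquad \eta Q=-D+O(\eta),
\end{equation}
where $D=\diag(D_i)$ is diagonal, with entries in a fixed compact subset of $(0,\infty)$. The flow is thus a contraction of the small cube, and has a unique sink in its interior.

At the sink $H_ib_i=0$, so $H_i=\bar H_i+O(\eta)$. Since twisted matrices form an open set and $\KK_2$ is compact, the Jacobian $J$ at every sink is twisted.

The field $X^\rho$ is equivariant under permutations of the units. Among the finitely many sinks we keep one representative of each underlying set $\{\theta_1,\dots,\theta_N\}$. Everything proved for the representatives transfers to their permutations.

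\paragraph{Step 3: separating the sinks.}
Now $\eta$ is fixed, small enough also for Step 4. We make arbitrarily small smooth perturbations of $\rho_1$, which preserve the conclusions of Step 2.

First, we add a function that vanishes with its first two derivatives at every point $\theta_i$ of every sink, and has small prescribed third derivatives there. The sinks do not move. Since $b_i\ne0$, contraction with $b_i$ maps symmetric $3$-tensors onto symmetric matrices. At any one sink we can therefore add an arbitrary symmetric block-diagonal matrix to $J$. As $J$ is twisted, a generic choice ensures at all sinks simultaneously that
\begin{equation}\label{e:gen}
(J^{-1})_{11}\text{ is not symmetric},\qquad (J^{-1})_{1j}\ne0\ \text{ for all }j.
\end{equation}

Second, suppose that the point $\theta_1$ of a sink $\Theta$ also occurs in another representative $\Theta'$. Some point $\theta_j$ of $\Theta$ does not occur in $\Theta'$. Choose $z$ with $(J^{-1})_{1j}z\ne0$. Add $t\psi$ to the landscape, where $\psi$ is supported near $\theta_j$, vanishes there with its gradient, and satisfies $\nabla^2\psi(\theta_j)b_j=z$. The sink $\Theta'$ does not move, while at $t=0$ the point $\theta_1$ of $\Theta$ moves with velocity $-(J^{-1})_{1j}z$. A small $t$ removes the coincidence, creates no new one, and preserves \eqref{e:gen}.

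After finitely many such changes we obtain a landscape $\rho_2$ for which the first point of each representative occurs in no other representative.

\paragraph{Step 4: a model ring.}
Write $y=(y',y'')\in\R^2\times\R^{d-2}$. Choose a smooth even function $f$ with $f''(0)<0$, $f'<0$ on $(0,1)$, $f'>0$ on $(1,\infty)$, and $f(t)=t^2/2$ for $t\ge2$. Set
\[
W_0(y)=\tfrac12|y|^2+\big(f(|y'|)-\tfrac12|y'|^2\big)\chi(y''),
\]
where $\chi$ is smooth, compactly supported, equal to $1$ on the unit ball, and has a sufficiently small gradient. Then $\nabla_{y''}W_0$ vanishes only at $y''=0$. So the critical points of $W_0$ are a nondegenerate saddle at $0$ and the circle of minima $\{|y'|=1,\ y''=0\}$.

Fix a representative $\Theta^*$, with Jacobian $J$ and first coefficient $b=b_1$. Let the index $o$ stand for the units $2,\dots,N$. Write
\[
\eta\big(J_{11}-J_{1o}J_{oo}^{-1}J_{o1}\big)=-S+\Omega,
\]
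with $S$ symmetric and $\Omega$ skew. The matrix in parentheses is the inverse of $(J^{-1})_{11}$. By \eqref{e:D} and \eqref{e:gen}, $S=D_1+O(\eta)$ and $0<\|\Omega\|=O(\eta)$.

Choose an orthogonal matrix $\Gamma$ such that $\tilde\Omega=\Gamma S^{-1/2}\Omega S^{-1/2}\Gamma^\top$ and $\tilde b=\Gamma S^{1/2}b$ satisfy
\begin{equation}\label{e:O}
|\tilde\Omega_{21}|\ge c_d\|\tilde\Omega\|,\qquad |\tilde b''|\ge c_d|\tilde b| .
\end{equation}
Since $d\ge3$, a generic $\Gamma$ makes both left sides nonzero. Compactness of the unit spheres then gives a constant $c_d>0$ depending only on $d$. For $x=(x_1,x_o)\in\R^{Nd}$ define
\begin{gather*}
W(x_1)=W_0(\Gamma S^{1/2}x_1),\qquad U(x_1)=\eta^{-1}\big(\tfrac12x_1^\top Sx_1-W(x_1)\big),\\
Y(x)=\eta\big(Jx+(\nabla U(x_1),0)\big),\qquad E(x)=W(x_1)+\tfrac12x_o^\top D_ox_o .
\end{gather*}
The function $U$ has compact support, and by \eqref{e:D} the field $Y+\nabla E$ is linear with norm $O(\eta)$.

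Let $\TT_0=\{E\le f(1)+c_0\}$, with $c_0>0$ small and independent of $\eta$. This is a thin neighborhood of the circle of minima. Up to a linear change of variables with bounded distortion, $E$ is a fixed function. The following three properties therefore hold uniformly over the sinks when $\eta$ is small.

\emph{(i) $E$ decreases outside $\TT_0$.} Off the interior of $\TT_0$ we have $|\nabla E(x)|\ge c|x|$, and hence $|Y+\nabla E|\le\frac14|\nabla E|$. The origin is a hyperbolic saddle of $Y$.

\emph{(ii) $Y$ has no zero in $\TT_0$.} At a zero, eliminating $x_o$ gives $\nabla W(x_1)=\Omega x_1$. With $y=\Gamma S^{1/2}x_1$ this reads $\nabla W_0(y)=\tilde\Omega y$. In $\TT_0$ we have $\frac12\le|y'|\le2$ and $\nabla_{y''}W_0=y''$, so $|y''|=O(\|\tilde\Omega\|)$. Since $W_0$ is invariant under rotations of $y'$,
\[
0=(-y_2,y_1,0)\cdot\nabla W_0(y)=\tilde\Omega_{21}|y'|^2+O(\|\tilde\Omega\|^2).
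\]
This contradicts \eqref{e:O}, because $0<\|\tilde\Omega\|=O(\eta)$.

\emph{(iii) $b^\top\nabla^2W\,b\ge c|b|^2$ on $\TT_0$.} On the circle, $\nabla^2W_0$ is positive semidefinite in $y'$, equal to the identity in $y''$, and has no mixed terms. So $\tilde b^\top\nabla^2W_0\,\tilde b\ge c_d^2|\tilde b|^2$ there, and half of this bound holds on $\TT_0$ for small $c_0$.

\paragraph{Step 5: inserting the rings.}
Let $\Xi$ be the function $x_1\mapsto\int_{-\infty}^0U(x_1+tb)\,dt$ minus its first-order Taylor polynomial at $0$. Its derivatives of each positive order are bounded, and $\nabla^2\Xi\,b=\nabla U$. By Step 3 there is a cutoff $\zeta$, equal to $1$ near $\theta_1^*$, whose compact support contains no other point of any representative. For each representative, add to $\rho_2$ the function
\[
\theta\mapsto\ell^3\,\zeta(\theta)\,\Xi\big((\theta-\theta_1^*)/\ell\big),
\]
and call the result $\rho$. We let $\ell\to0$ with everything else fixed.

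The added functions are $O(\ell)$ in $C^2$, so $X^\rho-X^{\rho_2}=O(\ell)$ on $\KK_2$. Orbits from the large cubes thus still enter the small cubes. There $X^{\rho_2}\cdot(\Theta-\Theta^*)\le-c|\Theta-\Theta^*|^2$. Hence these orbits enter, and never leave, the ball of radius $R_0\ell$ around $\Theta^*$, with $R_0$ independent of $\ell$. We take $R_0$ so large that $\TT_0\subset\{|x|<R_0\}$.

Write $\Theta=\Theta^*+\ell x$ and $Y_\ell(x)=\eta\ell^{-1}X^\rho(\Theta)$. Since $\Xi$, $\nabla\Xi$ and $\nabla U$ vanish at $0$, we have $Y_\ell(0)=0$. Uniformly for $|x|\le R_0$, the quantities $\xi$, $H$ and $Q_2,\dots,Q_N$ converge to their values at $\Theta^*$ for $\rho_2$. The matrix $Q_1$ converges to its value there plus $\nabla^2U(x_1)$. By \eqref{e:jac}, $Y_\ell\to Y$ in $C^1$ on this ball.

For small $\ell$, property (i) therefore gives $\nabla E\cdot Y_\ell\le-\frac12|\nabla E|^2$ in the ball, off the interior of $\TT_0$. So $\Theta^*+\ell\TT_0$ is a trap, and every orbit in the ball either enters it or converges to the hyperbolic saddle $\Theta^*$. By the stable manifold theorem, the second alternative holds only for a null set of initial conditions. By (ii), the trap contains no zero of $X^\rho$.

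Finally, on the trap $H_ib_i=X_i^\rho=O(\ell)$. By \eqref{e:D}, as $\ell\to0$,
\[
\eta Q_1\to-\nabla^2W(x_1)+O(\eta),\qquad \eta Q_i\to-D_i+O(\eta)\quad(i\ge2).
\]
Together with (iii), this gives $\Delta_i^\rho<0$ for every $i$.

Let $\TT$ be the union of these traps and of their permutations, which are disjoint for small $\ell$. It satisfies \eqref{e:good}. Its basin contains almost every point of the cubes of Step 2, and so has probability greater than $1-\varepsilon$. \qed

\end{document}
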